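\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{One Parabola is Enough for the Intersection Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signed square root of the $G^{2}$-statistic of a Poisson count is so
nearly Gaussian that the Gaussian distribution function passes through every
jump of its distribution function. This is the intersection property of
Harremo\"{e}s and Tusn\'{a}dy. We prove it by comparing the logarithm of a
density with a parabola, and Taylor's formula is the only tool needed. The
same comparison gives both of the strict inequalities and sharpens one of
them by half a step. It also covers the Gamma distributions and the binomial
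distributions.
\end{abstract}

\section{Choice of Gaussian}

We are concerned with the accuracy of the Gaussian approximation behind the
likelihood ratio test with one degree of freedom. Let $M$ be a Poisson count
and let $G(m)$ be the signed square root of the likelihood ratio statistic
when $m$ is observed. The main theorem of Harremo\"{e}s and Tusn\'{a}dy
\cite{HT} is the \emph{intersection property}
\begin{equation}
P(M<m)<\Phi(G(m))<P(M\leq m) \label{Eq:IP}
\end{equation}
for every possible value $m$ of $M$. They derived the left inequality from a
theorem on Gamma distributions, outlined an argument for the right
inequality, and conjectured (\ref{Eq:IP}) for binomial counts.

\begin{notation}
Throughout, $\Phi$ is the standard Gaussian distribution function, and
$\Gamma(a,1)$ is the distribution on $(0,\infty)$ with density proportional
to $s^{a-1}\mathrm{e}^{-s}$. We put $0\ln0=0$.
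\end{notation}

Zubkov and Serov \cite{ZS} gave a complete proof for binomial counts, based
on ideas of Alfers and Dinges \cite{AD}, to whom they attribute the
inequalities. The Poisson inequalities follow in non-strict form by taking a
limit; see also Short \cite{Short}. Harremo\"{e}s \cite{H14,H16} obtained
further proofs through negative binomial distributions. Recently Hu
\cite[App.~G]{Hu} gave a short proof of the left inequality for Poisson
counts with mean $t$, in which $G(m)/(m-t)$ is written as the square root of
an integral.

The arguments in \cite{HT,ZS,H14,H16,Hu} all differentiate the signed root.
The usual plan is to compare the derivative of $\Phi(G)$ with the derivative
of the exact probability, to prove that their quotient is monotone, and to
return to the probabilities by a sign change argument. Here we avoid this
detour by choosing a new Gaussian for each tail probability. It has the same
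mode as the density under study, and its variance is chosen so that the two
curves, scaled to have height 1, cross at the point where the tail begins.
Then the inequality holds already between the integrands.

Two ingredients have close precedents. The monotone quotient in the proof of
Lemma \ref{Lem:Parabola} is of the kind studied in \cite{HT}, \cite{ZS} and
\cite[Lemma 2]{H16}, and an integral formula for such a quotient is used in
\cite{Hu}. Henzi and D\"{u}mbgen \cite[Sec.~4]{HD} bound a ratio of Beta
integrals by comparison with a Gaussian that has the same mode. Their
variance does not depend on the tail, so their bound does not involve $G$.

\section{The $G$-transform of a Poisson count}

For $x\geq0$ and $t>0$ the information divergence between the Poisson
distributions with means $x$ and $t$ is
\[
D(x,t)=D\left(Po(x)\Vert Po(t)\right)=t-x+x\ln\frac{x}{t}.
\]
It is non-negative and vanishes for $x=t$.

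\begin{definition}
The $G$\emph{-transform} \cite{HT} associated with $Po(t)$ is the function
\[
G_{t}(x)=\sgn(x-t)\left(2D(x,t)\right)^{1/2},\qquad x\geq0.
\]
\end{definition}

This is the function $G$ in (\ref{Eq:IP}). It is strictly increasing, because
$\partial D/\partial x=\ln(x/t)$ has the sign of $x-t$.

\section{From counts to waiting times}

As in \cite{HT}, we exchange the count for a continuous variable. A Poisson
process with unit intensity has at most $m$ points in $[0,t]$ exactly when
point number $m+1$ arrives after time $t$. Thus, for $M\sim Po(t)$ and
$T\sim\Gamma(m+1,1)$,
\begin{equation}
P(M\leq m)=P(T>t). \label{Eq:Link}
\end{equation}
Divergence enters because, for fixed $x>0$ and as a function of $s$,
\begin{equation}
s^{x}\mathrm{e}^{-s}\text{ is proportional to }\mathrm{e}^{-D(x,s)}.
\label{Eq:Prop}
\end{equation}

\section{The decreasing curvature property}

All our inequalities come from the following lemma.

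\begin{lemma}
\label{Lem:Parabola}Let $X$ have density proportional to $\mathrm{e}^{-U}$ on
$I$, where $I=\mathbb{R}$ or $I=(0,\infty)$. Assume that $U$ attains the
minimum value $0$ at $c\in I$, and that $U''$ is continuous, positive and
strictly decreasing. Then for every $x\in I$
\[
P(X>x)>\Phi\left(\sgn(c-x)\left(2U(x)\right)^{1/2}\right).
\]
\end{lemma}

\begin{IEEEproof}
Since $U(c)=U'(c)=0$, Taylor's formula gives $U(y)=k(y)(y-c)^{2}/2$, where
\[
k(y)=2\int_{0}^{1}(1-r)\,U''\left(c+r(y-c)\right)\,\mathrm{d}r.
\]
Like $U''$, the function $k$ is positive and strictly decreasing. Consider
the parabola $Q(y)=k(x)(y-c)^{2}/2$. Except at the single point $c$ we have
$U<Q$ to the right of $x$ and $U>Q$ to the left of $x$. Hence
\begin{align*}
\frac{P(X>x)}{1-P(X>x)}
&=\frac{\int_{x}^{\infty}\mathrm{e}^{-U(y)}\,\mathrm{d}y}
{\int_{\inf I}^{x}\mathrm{e}^{-U(y)}\,\mathrm{d}y}\\
&>\frac{\int_{x}^{\infty}\mathrm{e}^{-Q(y)}\,\mathrm{d}y}
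{\int_{-\infty}^{x}\mathrm{e}^{-Q(y)}\,\mathrm{d}y}
=\frac{\Phi(z)}{1-\Phi(z)},
\end{align*}
where $z=(c-x)k(x)^{1/2}=\sgn(c-x)(2U(x))^{1/2}$. Therefore
$P(X>x)>\Phi(z)$.
\end{IEEEproof}

We apply the lemma to the logarithm and the square root, two classical
normalizing transformations of a Gamma variable.

\begin{theorem}
\label{Thm:Gamma}Let $T\sim\Gamma(a,1)$ and $t>0$. Then
\begin{align}
P(T>t)&<\Phi\left(G_{t}(a)\right)&&\text{for }a>0,\label{Eq:Upper}\\
P(T>t)&>\Phi\left(G_{t}(a-\tfrac12)\right)&&\text{for }a>\tfrac12.
\label{Eq:Lower}
\end{align}
\end{theorem}

\begin{IEEEproof}
The density of $X=-\ln T$ on $\mathbb{R}$ is proportional to
$\exp(-ay-\mathrm{e}^{-y})$. By (\ref{Eq:Prop}), Lemma \ref{Lem:Parabola}
applies with
\[
U(y)=D(a,\mathrm{e}^{-y}),\quad U''(y)=\mathrm{e}^{-y},\quad c=-\ln a.
\]
At $x=-\ln t$ it gives $P(T<t)>\Phi(-G_{t}(a))$, which is (\ref{Eq:Upper}).

Put $h=a-\frac12>0$. The density of $X=T^{1/2}$ on $(0,\infty)$ is
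proportional to $y^{2h}\exp(-y^{2})$, so the lemma applies with
\[
U(y)=D(h,y^{2}),\quad U''(y)=2+\frac{2h}{y^{2}},\quad c=h^{1/2}.
\]
At $x=t^{1/2}$ it gives (\ref{Eq:Lower}).
\end{IEEEproof}

\begin{theorem}
\label{Thm:Poisson}Let $M\sim Po(t)$ with $t>0$. For every integer $m\geq0$
\begin{equation}
\Phi\left(G_{t}(m+\tfrac12)\right)<P(M\leq m)<\Phi\left(G_{t}(m+1)\right).
\label{Eq:Half}
\end{equation}
In particular $M$ has the intersection property (\ref{Eq:IP}).
\end{theorem}

\begin{IEEEproof}
By (\ref{Eq:Link}), the bounds (\ref{Eq:Half}) are Theorem \ref{Thm:Gamma}
with $a=m+1$. The lower bound implies the right inequality in (\ref{Eq:IP}),
since $G_{t}$ is increasing. The upper bound, with $m-1$ in place of $m$, is
the left inequality in (\ref{Eq:IP}) for $m\geq1$. For $m=0$ that inequality
holds because $P(M<0)=0$.
\end{IEEEproof}

This completes the proof of the main theorem of \cite{HT}. The binomial case,
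conjectured in \cite{HT} and proved in \cite{ZS}, takes one more application
of the lemma. For the binomial distribution with parameters $n$ and $p$ the
$G$-transform is $G(m)=\sgn(m-np)(2D_{n}(m,p))^{1/2}$, where
\[
D_{n}(m,p)=m\ln\frac{m}{np}+(n-m)\ln\frac{n-m}{n(1-p)}.
\]

\begin{theorem}
Let $M$ be binomial with parameters $n\geq1$ and $0<p<1$. Then (\ref{Eq:IP})
holds for $m=0,1,\dots,n$.
\end{theorem}

\begin{IEEEproof}
Replacing $(M,m,p)$ by $(n-M,n-m,1-p)$ changes the sign of $G(m)$ and
exchanges the two inequalities, so we only need the right one. For $m=n$ it
is trivial. For $m=0$ the standard bound
$\Phi(z)\leq\frac12\mathrm{e}^{-z^{2}/2}$, valid for $z\leq0$, gives
$\Phi(G(0))\leq\frac12(1-p)^{n}<P(M=0)$.

Let $0<m<n$. Among $n$ independent exponential waiting times with mean 1, the
number that are at most $x=-\ln(1-p)$ is distributed as $M$. Thus
$P(M\leq m)=P(X>x)$, where $X$ is waiting time number $m+1$ in increasing
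order. The density of $X$ on $(0,\infty)$ is proportional to
$(1-\mathrm{e}^{-y})^{m}\mathrm{e}^{-(n-m)y}$, so Lemma \ref{Lem:Parabola}
applies with
\[
U(y)=D_{n}(m,1-\mathrm{e}^{-y}),\quad U''(y)=\frac{m}{4\sinh^{2}(y/2)}
\]
and $c=-\ln(1-m/n)$. It gives $P(X>x)>\Phi(G(m))$.
\end{IEEEproof}

\section{Discussion}

For Poisson counts the computation has been reduced to observing that
$\mathrm{e}^{-y}$ and $2+2h/y^{2}$ are decreasing. The signed root is never
differentiated, so its zero needs no attention and the two sides of the mean
are treated together. Normalizing constants cancel in the odds. No limits are
taken, either at the ends of the parameter range or from binomial to Poisson
distributions, and the inequalities come out strict.

The Gamma theorem of \cite{HT} has been proved along the way. The
$G$-transform associated with $\Gamma(a,1)$ is the increasing function
$t\mapsto-G_{t}(a)$, so (\ref{Eq:Upper}) says that the $G$-transform of $T$
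is stochastically smaller than a standard Gaussian.

The half step in (\ref{Eq:Half}) is a by-product of the square root, which
has the advantage of covering $m=0$ together with the other values. We claim
no priority for this refinement. Gamma tails are also treated in \cite{AD},
and a half step occurs in the comparison of geometric and exponential
distributions in \cite[Thm.~6]{H16}.

Our method works with one tail probability at a time. It therefore does not
decide the stronger conjecture that \cite{HT} calls the increasing property,
which concerns ratios of point probabilities.

\begin{thebibliography}{9}

\bibitem{HT} P.~Harremo\"{e}s and G.~Tusn\'{a}dy, ``Information divergence is
more $\chi^{2}$-distributed than the $\chi^{2}$-statistics,'' in \emph{Proc.
IEEE Int. Symp. Information Theory}, Cambridge, MA, 2012.

\bibitem{ZS} A.~M. Zubkov and A.~A. Serov, ``A complete proof of universal
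inequalities for the distribution function of the binomial law,''
\emph{Theory Probab. Appl.}, vol.~57, pp.~539--544, 2013. arXiv:1207.3838.

\bibitem{AD} D.~Alfers and H.~Dinges, ``A normal approximation for Beta and
Gamma tail probabilities,'' \emph{Z. Wahrscheinlichkeitstheorie verw.
Gebiete}, vol.~65, pp.~399--420, 1984.

\bibitem{Short} M.~Short, ``Improved inequalities for the Poisson and
binomial distribution and upper tail quantile functions,'' \emph{ISRN
Probability and Statistics}, pp.~1--6, 2013.

\bibitem{H14} P.~Harremo\"{e}s, ``Mutual information of contingency tables
and related inequalities,'' arXiv:1402.0092, 2014.

\bibitem{H16} P.~Harremo\"{e}s, ``Bounds on tail probabilities in exponential
families,'' arXiv:1601.05179, 2016 (numbering refers to this version). See
also ``Bounds on tail probabilities for negative binomial distributions,''
\emph{Kybernetika}, vol.~52, pp.~943--966, 2016.

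\bibitem{Hu} M.~Hu, ``A tight $\sqrt{2}$ guarantee for base stock and a 1.6
guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory
systems,'' arXiv:2610.34576, 2026.

\bibitem{HD} A.~Henzi and L.~D\"{u}mbgen, ``Various new inequalities for Beta
distributions,'' arXiv:2202.06718, version of August 2023.

\end{thebibliography}

\end{document}
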